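# The Price of a Miss: Shortest Windows for Anytime Valid Conformal Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under arbitrary distributional shifts, the true miscoverage rates of bounded prediction sets can be controlled only on average. The shorter the averaging window, the more the guarantee says about the present. The existing anytime valid procedure needs windows longer than $\sqrt\tau$ at time $\tau$ to be efficient. We determine how short the window can be, for non-randomized procedures and non-decreasing window lengths $k_\tau$. A procedure can be anytime valid at level $\alpha$ on every stream, and almost surely issue only finitely many unbounded sets on every IID stream, if and only if
$$\sum_\tau \frac{(1-\alpha)^{k_\tau}}{\tau}<\infty .$$
The critical length is therefore of order $\log\log\tau$. The reason is that validity is paid for by misses rather than by elapsed time. For windows $k_\tau\sim c\log\tau$, we find the largest long-run fraction of times at which sets with a fixed miscoverage rate $p$ can be issued. For $p<\alpha$, the critical $c$ for issuing them at all but finitely many times is the reciprocal of a Chernoff information. One gating algorithm, with weights chosen from the window rule, attains these limits.

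## 1 Introduction

A prediction set on a data stream is used at the moment it is issued. Its user cares about its *true miscoverage rate* $\nu_t$, the probability that it misses the response given everything observed so far. If the distribution may change at any time, no bounded set comes with a guarantee on $\nu_t$. Fang (2026) therefore proposed to control rolling averages, requiring that on every stream
$$\mathbb P\Big(\forall \tau\ge1:\ \frac1{k_\tau}\sum_{t=\tau-k_\tau+1}^{\tau}\nu_t\le\alpha\Big)\ge1-\delta. \tag{1}$$
A procedure may *abstain* by issuing the whole real line. Since permanent abstention satisfies (1), the question is how short the window can be while the procedure stays informative on well-behaved data.

Fang's procedure subtracts two running confidence bounds, whose margins are of order at least $\sqrt\tau$. That paper recommends windows longer than $\sqrt\tau$ and concludes that a fixed window is informative only over a finite horizon. A union bound over time already lowers $\sqrt\tau$ to $\log\tau$. This paper treats windows of logarithmic length and below, where that argument also stops.

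**Related Literature.** One branch of the literature controls *realized* misses on arbitrary streams, in the long run (Gibbs and Candès, 2021) or on intervals (Bhatnagar et al., 2023). Gui, Barber and Ma (2026) and Liu (2026) study the cost of such constraints. A second branch treats *true* miscoverage under assumptions, such as known importance weights (Hultberg, Zachariah and Ribeiro, 2026) or limited drift (Liang, Ren and Chen, 2026). The closest work is Fang (2026), from which we take the guarantee (1) and the idea of checking a certified sum before issuing a set. It gives no lower bound on the window length that applies to all procedures.

Several of our tools have precedents. The upper bounds use time-uniform Chernoff bounds (Howard et al., 2021), the averaging step of Hoeffding (1963), and time rescaling (Haslinger, Pipa and Brown, 2010). The logarithmic scale is that of Erdős and Rényi (1970). Hiding bad distributions inside a benign mixture is familiar from conditional coverage (Vovk, 2012; Lei and Wasserman, 2014). Jackson, Kalai and Smorodinsky (1999) study different mixture representations of one process. Our heavy-tailed example is in the spirit of Bahadur and Savage (1956) and Santhanam and Anantharam (2015).

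**Targets and Inferential Goals.** We always require (1) on every stream, and ask what can then be issued on an IID stream. Below, $0<p<\alpha$, $\mathrm{kl}$ is the Bernoulli relative entropy, and $\chi(p,\alpha)$ is the Bernoulli Chernoff information.

| Sets to be issued | Critical window | Theorem |
|---|---|---|
| Bounded, eventually always, on every IID stream | $\log\log\tau\,/\log\frac1{1-\alpha}$ | 4.3 |
| Miscoverage $p$, at a fraction of times tending to one | $\log\tau\,/\,\mathrm{kl}(p,\alpha)$ | 4.4 |
| Miscoverage $p$, eventually always | $\log\tau\,/\,\chi(p,\alpha)$ | 4.5 |

The first row follows from a necessary and sufficient series condition. Below the second threshold we determine the exact fraction of times. For a fixed window $k$, we show that the number of isolated misses a procedure can absorb is of order $\delta(1-\alpha)^{-k}$.

**Methods.** The main lower bound rests on an early warning. Suppose that an observer is warned of each miss a geometric number of steps in advance. While the warning is on, that observer assigns probability above $\alpha$ to a miss. With probability about $(1-\alpha)^{k}$, the warning covers a whole window. A procedure that is valid on all streams must also be valid for this observer, so each miss uses up about $(1-\alpha)^k$ of the error probability $\delta$.

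Our algorithm pays the same price, because it restarts its confidence bounds only at misses. On IID data a bounded set can miss as rarely as $\log\tau$ times by time $\tau$, and in general no more rarely. This accounts for the second logarithm.

**Paper Structure.** Section 2 collects classical tools. Section 3 gives the set-up and the price of a miss. Section 4 presents the algorithm and the thresholds. Section 5 gives a numerical illustration, and Section 6 concludes. Proofs are in the appendices.

## 2 Warmup: Misses as a Clock

We use three classical results.

1. *Ville's inequality* (Ville, 1939). A nonnegative supermartingale started at one ever reaches $1/x$ with probability at most $x$.
2. *Lévy's theorem* (see Freedman, 1973). For adapted $\zeta_t\in[0,1]$, the series $\sum\zeta_t$ and $\sum\mathbb E[\zeta_t\mid\mathcal F_{t-1}]$ almost surely converge or diverge together. If they diverge, the ratio of their partial sums tends to one.
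3. *The record theorem* (Rényi, 1962). In an IID sequence with ties broken at random, the events that observation $t$ is the largest so far are independent and have probabilities $1/t$.

Let $Z_t\in\{0,1\}$ be adapted miss indicators, and let $\nu_t=\mathbb E[Z_t\mid\mathcal F_{t-1}]$. Let $\sigma_j$ be the time of the $j$th miss, with $\sigma_0=0$.

**Lemma 2.1.** For each $j\ge0$ and $x\in(0,1)$, with probability at least $1-x$,
$$\prod_{\sigma_j<u<\sigma_{j+1}}(1-\nu_u)\ge x .$$

This is Ville's inequality for $\prod_{\sigma_j<u\le t}(1-Z_u)/(1-\nu_u)$, with $0/0=0$. A miss-free window of length $k$ whose average exceeds $\alpha$ pushes the product below $(1-\alpha)^k$. The probability of such a window is thus at most $(1-\alpha)^k$ *per gap between misses*, however long the gap is.

## 3 Set-up

A *stream* is any law of a sequence $(X_t,Y_t)_{t\ge1}$ in $\mathbb R^d\times\mathbb R$. Let $\mathcal F_{t-1}$ be generated by the first $t-1$ pairs and by $X_t$. A *procedure* chooses a set $\mathcal C_t\subseteq\mathbb R$ as a measurable, non-randomized function of this information. Put
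$$Z_t=\mathbf 1\{Y_t\notin\mathcal C_t\},\qquad \nu_t=\mathbb E[Z_t\mid\mathcal F_{t-1}],\qquad S_t=\sum_{u\le t}Z_u .$$

Throughout, a *window rule* satisfies $k_1=1$ and $k_{\tau+1}-k_\tau\in\{0,1\}$. Intervals of times consist of integers, and
$$W_\tau=(\tau-k_\tau,\tau],\qquad \kappa_\tau=(1-\alpha)^{k_\tau}.$$
Fix $\alpha,\delta\in(0,1)$. A procedure is *valid* if (1) holds on every stream.

We also consider *base sets* $\widetilde{\mathcal C}_t$, chosen from the same information. Their miss indicators are $\tilde Z_t$ and their true miscoverage rates are $\tilde\nu_t$. They are the sets that the user would like to issue, and they need not be valid.

### 3.1 An Impossibility Result

Validity on all streams is stronger than it appears.

**Lemma 3.1 (Side information).** Consider a valid procedure. Let $H_1,H_2,\dots$ be binary variables defined jointly with the stream, possibly depending on its future. Then (1) also holds with $\nu_t$ replaced by
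$$\nu_t'=\mathbb P(Z_t=1\mid\mathcal F_{t-1},H_1,\dots,H_t).$$

Call a base miss at time $t$ *exposed* if it is the only base miss in $W_t$, and $\mathcal C_u\subseteq\widetilde{\mathcal C}_u$ for all $u\in W_t$. Let $\mathcal E$ be the set of exposed times.

**Theorem 3.1 (The price of a miss).** Consider any valid procedure, any stream, and any base sets for which $\tilde\nu_t$ is almost surely non-increasing. Then
$$\mathbb E\prod_{t\in\mathcal E}\big(1-(1-\alpha)^{k_t-1}\big)\ge1-\delta. \tag{2}$$
In particular, $\sum_{t\in\mathcal E}\kappa_t<\infty$ with probability at least $1-\delta$.

The expectation is under the given stream, which may be IID. The price is paid even if no shift ever occurs.

### 3.2 Targets

We measure informativeness in two ways. The weaker requirement, which is the one in Fang (2026), is that the sets be bounded. The stronger requirement is that $\nu_t\ge p_t$ for a prescribed schedule $(p_t)$. A set that is smaller than every set with miscoverage below $p_t$ meets this requirement. Limits on how often $\nu_t\ge p_t$ are therefore limits on how often the sets can be that small.

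## 4 Theory and Methods

Our procedure either *releases* the base set or abstains. Fix weights $\delta_j>0$, $j\ge0$, with $\sum_j\delta_j\le\delta/3$. Fix also an enumerated set $\Theta\subset(0,1)$ with weights $\omega_\theta>0$ and $\sum_\theta\omega_\theta\le1$. The weights are *regular* if $\Theta$ consists of all rationals in $(0,1)$ and, for some $c_0>0$,
$$\delta_j\ge \frac{c_0}{(j+2)\log^2(j+2)} .$$

Call a time $u$ *guarded* if a miss occurred in $[u-\sqrt u,u)$. Let $D_t$ count the misses at guarded times up to $t$. Put $\phi(N,x)=N(1-e^{-x/N})$ and $\phi(0,x)=0$. For $x\ge0$, this function is non-decreasing in both arguments and is at most $x$.

For an interval $I=(s,t]$, let $N$ and $S$ be the numbers of releases and misses in $I$, and let $j=S_s$. Define
$$U_\theta=\frac1\theta\,\phi\Big(N,\ \log\frac1{\delta_j\omega_\theta}+S\log\frac1{1-\theta}\Big),$$
$$U_*=\phi\Big(N,\log\frac1{\delta_j}\Big)+1+2D_t+2\log\frac3\delta .$$
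Set $U_*=\infty$ if some time in $I$ after the first miss in $I$ is not guarded.

**Lemma 4.1 (Confidence bounds indexed by misses).** On every stream, with probability at least $1-\delta$, all intervals $I$ simultaneously satisfy
$$\sum_{u\in I}\nu_u\le\min\Big\{N,\ \inf_{\theta\in\Theta}U_\theta,\ U_*\Big\}.$$

The multiplicity penalty $\log(1/\delta_j)$ depends on the number of earlier misses and not on the time. The bound $U_\theta$ gives the exact exponents below. The bound $U_*$ pools all steps that closely follow a miss, which is what makes the series conditions exact.

> **Algorithm 1 (Miss-indexed gate).**
> **Input:** $\alpha$, $\delta$, window rule, weights, base sets.
> For $t=1,2,\dots$:
> 1. For $I=W_t\setminus\{t\}$, let $U$ be the minimum of $N$, $U_*$, and the $U_\theta$ over the first $t$ elements of $\Theta$.
> 2. If $U+1\le\alpha k_t$, release $\mathcal C_t=\widetilde{\mathcal C}_t$. Otherwise issue $\mathcal C_t=\mathbb R$.
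> 3. Observe $Y_t$, and update $S_t$ and $D_t$.

**Theorem 4.1.** Algorithm 1 is valid for every window rule, all weights and all base sets.

### 4.1 Bounded Sets

When base misses are rare, the price in Theorem 3.1 is the only obstruction.

**Theorem 4.2 (Series test).** Let $(p_t)$ be a non-increasing sequence in $[0,1]$ with $p_t=O(t^{-4/5})$.

1. Suppose that $k_t\to\infty$ and $\sum_tp_t\kappa_t<\infty$. There are regular weights, depending only on $\alpha,\delta,(p_t),(k_t)$, with the following property. Algorithm 1 almost surely abstains only finitely often on every stream on which $\tilde Z_t\le J_t$ for some independent variables $J_t\sim\mathrm{Bernoulli}(p_t)$.
2. Suppose that $\sum_tp_t\kappa_t=\infty$, and consider a stream on which $\tilde\nu_t=p_t$. For every valid procedure, with probability at least $1-\delta$, $\mathcal C_t\not\subseteq\widetilde{\mathcal C}_t$ infinitely often.

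If nothing is known about the tails, a natural choice is the conformal set at the largest past score. For a fixed predictor $f$, it is
$$\widetilde{\mathcal C}_t=\Big\{y:\ |y-f(X_t)|\le\max_{s<t}|Y_s-f(X_s)|\Big\}, \tag{3}$$
with $\widetilde{\mathcal C}_1=\emptyset$. Our main theorem shows that no other construction permits shorter windows.

**Theorem 4.3 (Shortest window).** Consider the condition
$$\sum_{\tau\ge1}\frac{(1-\alpha)^{k_\tau}}{\tau}<\infty. \tag{4}$$

1. If (4) holds, Algorithm 1 with the base sets (3) and suitable weights is valid. On every IID stream, it almost surely issues only finitely many unbounded sets.
2. If (4) fails, then for every valid procedure there is an IID stream on which, with probability at least $1-\delta$, it issues infinitely many unbounded sets.

For example, suppose that
$$k_\tau=\frac{\log\log\tau+b\log\log\log\tau}{\log\{1/(1-\alpha)\}}+O(1).$$
Then (4) holds exactly when $b>1$. The criterion does not depend on $\delta$. The stream in Part 2 depends on the procedure and can have extremely heavy tails.

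### 4.2 Sets with a Prescribed Miscoverage Rate

The sets (3) are wide, so we now ask for smaller ones. Let $(p_t)$ be a non-increasing sequence in $(0,1)$ with limit $p\ge0$. Assume that
$$A_\tau:=\sum_{t\le\tau}p_t\to\infty,\qquad \frac{k_\tau}{\log A_\tau}\to c\in[0,\infty). \tag{5}$$
The *share* of a set of times $\mathcal T$ is
$$d_\tau(\mathcal T)=\frac1{A_\tau}\sum_{t\le\tau,\ t\in\mathcal T}p_t .$$
For constant $p_t$, this is the ordinary fraction of times.

Write $\mathrm{kl}(p,q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}$. Let $\mathrm{kl}_+(p,q)$ equal $\mathrm{kl}(p,q)$ if $p<q$, and zero otherwise. For $c>0$, let $r^*(p,c)$ be the largest $r\in(\alpha,1]$ with
$$c\,r\,\mathrm{kl}_+(p,\alpha/r)\ge1 .$$
The left side tends to infinity as $r\downarrow\alpha$, and it decreases strictly while it is positive (Appendix A.1). Put $r^*(p,0)=\alpha$.

**Theorem 4.4 (Exact share).** Assume (5).

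1. For every valid procedure and every stream, with probability at least $1-\delta$,
$$\limsup_{\tau\to\infty}d_\tau(\{t:\nu_t\ge p_t\})\le r^*(p,c).$$
2. Suppose that $k_\tau\to\infty$, and that almost surely $\tilde\nu_t=O(p_t)$ and $\limsup_t\tilde\nu_t\le p$. With regular weights, the set $\mathcal T$ of release times of Algorithm 1 almost surely satisfies $\liminf_\tau d_\tau(\mathcal T)\ge r^*(p,c)$.

The two parts match whenever the base sets also satisfy $\tilde\nu_t\ge p_t$ eventually. On IID streams with continuous scores, two standard choices achieve this without knowledge of the distribution.

- For constant $p$, use the empirical score quantile at miscoverage level $p+t^{-1/3}$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $p\le\tilde\nu_t$ eventually and $\tilde\nu_t\to p$. For $p<\alpha$, share one is attainable exactly when $c\,\mathrm{kl}(p,\alpha)\ge1$.
- For $p_t=t^{-b}$, $t\ge2$, with $0<b<1$, use the $\lceil2tp_t\rceil$th largest past score. Binomial tail bounds give $p_t\le\tilde\nu_t\le3p_t$ eventually. With $k_\tau\sim c'\log\tau$ and $c'>0$, share one is attainable exactly when $b+c'\log\frac1{1-\alpha}\ge1$.

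Eliminating abstentions altogether requires a longer window. For $0<p<\alpha$, let $z\in(p,\alpha)$ solve $\mathrm{kl}(z,p)=\mathrm{kl}(z,\alpha)$. The common value is the Chernoff information $\chi(p,\alpha)$.

**Theorem 4.5.** Let $0<p<\alpha$ and $k_\tau/\log\tau\to c\in[0,\infty)$.

1. If $c\,\chi(p,\alpha)>1$ and $\limsup_t\tilde\nu_t\le p$ almost surely, then Algorithm 1 with regular weights almost surely abstains only finitely often.
2. If $c\,\chi(p,\alpha)<1$, then for every valid procedure and every stream, with probability at least $1-\delta$, $\nu_t<p$ infinitely often.

### 4.3 Fixed Windows

Let $k_\tau=\min\{\tau,k\}$ with $k\ge2$. Theorem 4.4 then applies with $c=0$. Sets that follow a non-summable schedule can have a long-run share of at most $\alpha$. The relevant resource is a finite number of misses.

**Proposition 4.1.** Put $n_*=\delta(1-\alpha)^{1-k}$, and let $n\le n_*/e$ be a positive integer.

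1. The following rule is valid. Release the base set if $t\ge k$, no miss occurred in the previous $k-1$ steps, and fewer than $n$ misses have occurred in total. Otherwise abstain.
2. In the setting of Theorem 3.1, $\mathbb P(|\mathcal E|\ge Mn_*)\le\delta+1/M$ for every $M>0$.

If $\sum_t\mathbb E\tilde Z_t\le\eta n$, then by Markov's inequality the rule in Part 1 abstains only finitely often with probability at least $1-\eta$. A fixed window can thus remain informative forever when the tails are known. For standard Gaussian errors, half-widths $\sqrt{(2+\varepsilon)\log t}$ give a summable schedule, while half-widths $\sqrt{2\log t}$ do not.

## 5 Numerical Illustration

The numbers in this section are evaluations of the formulas above. Take $\alpha=\delta=0.05$. The critical window for bounded sets is about $19.5\log\log\tau$. For sets with miscoverage $0.025$, it is about $125\log\tau$ for share one, and about $450\log\tau$ for finitely many abstentions.

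Fang (2026) uses the fixed window $k=500$ over $10^4$ steps and reports abstention at 96% of them. For this window, Proposition 4.1 allows $n=2\times10^9$ misses.

Algorithm 1 also tolerates several misses per window. Take $\Theta=\{0.88\}$, $\omega_{0.88}=1$ and $\delta_j=\delta/\{3(j+1)(j+2)\}$. If $t\ge500$, $j\le200$ and $S\le3$, then $U_{0.88}<23.5$, so the set is released. Hence, if $\tilde\nu_t\le0.002$, a binomial tail bound shows that the probability of abstaining is below 2% at each $t$ between $500$ and $10^4$. For standard Gaussian errors, the oracle interval at this level has width $6.18$. In the stable scenario, Fang reports widths of about $5.2$ on the 4% of steps without abstention.

## 6 Discussion

For short windows, the cost of anytime validity is governed by the number of misses. The window must be logarithmic in that number. This gives $\log\tau$ for sets with a fixed miscoverage rate and $\log\log\tau$ for bounded sets. A fixed window permits a finite number of misses that is exponentially large in its length.

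Three questions remain. Our exact series test covers schedules with $p_t=O(t^{-4/5})$; for constant $p$ we obtain the critical constant but not the boundary case of Theorem 4.5. Our lower bounds concern non-randomized procedures. Finally, we have treated miscoverage and not general bounded losses.

## Appendix A Derivations

### A.1 A Sufficient Condition for Release

For $q=\alpha/r>p$, the derivative of $r\,\mathrm{kl}(p,\alpha/r)$ in $r$ is $\mathrm{kl}(p,q)-\frac{q-p}{1-q}$. It is negative, because
$$\mathrm{kl}(p,q)\le\log\frac{1-p}{1-q}<\frac{q-p}{1-q}.$$

**Lemma A.1.** Let $r\in(\alpha,1]$, $0\le z<\alpha/r$ and $c\,r\,\mathrm{kl}(z,\alpha/r)>1$. Assume regular weights and $k_t\to\infty$. There is $\varepsilon>0$ such that, for all large $t$, Algorithm 1 releases whenever
$$N\le rk_t,\qquad S\le(zr+\varepsilon)k_t,\qquad \log(1/\delta_j)\le(1/c+\varepsilon)k_t .$$

*Proof.* Put $q=\alpha/r$. We have
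$$\mathrm{kl}(z,q)=\sup_{0<\theta<1}\{z\log(1-\theta)-\log(1-\theta q)\}.$$
The supremum is attained at $1-\theta=\frac{z(1-q)}{q(1-z)}$ if $z>0$, and approached as $\theta\to1$ if $z=0$. Hence some rational $\theta$ and some $q'<q$ satisfy
$$z\log\frac1{1-\theta}+\frac1{cr}<\log\frac1{1-\theta q'} .$$
For small $\varepsilon$ and large $t$, the second argument of $\phi$ in $U_\theta$ is then at most $rk_t\log\frac1{1-\theta q'}$. By monotonicity, $U_\theta\le rq'k_t\le\alpha k_t-1$. ∎

### A.2 Blocks

Assume (5). The window start $\tau-k_\tau$ tends to infinity in steps of zero or one. Put $\tau_0=0$, and let $\tau_i$ be the first $\tau\ge1$ with $\tau-k_\tau=\tau_{i-1}$. The *blocks* $W_{\tau_i}$ partition time. Their lengths are $K_i=k_{\tau_i}=O(\log A_{\tau_i})$. Therefore $A_{\tau_i}/A_{\tau_{i-1}}\to1$, and $K_i/K_{i-1}\to1$ if $c>0$.

Replacing $p_t$ by $p_{\tau_i}$ throughout block $i$ changes any sum over the first $m$ blocks by at most
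$$\sum_{i\le m}K_i(p_{\tau_{i-1}+1}-p_{\tau_i})\le K_m=o(A_{\tau_m}).$$
Limiting shares can thus be computed at block ends, with block weights $a_i=K_ip_{\tau_i}$.

Since $a_i\le A_{\tau_i}-A_{\tau_{i-1}}$ and $a_i=O(\log A_{\tau_i})$, we have $\sum a_i^2/A_{\tau_i}^2<\infty$. The martingale strong law gives the following fact.

**(F)** Let $E_i\in\mathcal F_{\tau_i}$ satisfy $\mathbb P(E_i\mid\mathcal F_{\tau_{i-1}})\le\eta$ for all large $i$. Then the blocks in which $E_i$ occurs almost surely have upper share at most $\eta$.

### A.3 Tilting within Blocks

Assume (5). Fix $q\in(\alpha,1)$, integers $n_i>\alpha K_i/q$, and thresholds $L_i\ge1$. Call $t$ *eligible* if $\nu_t\ge p_t$, and put $q_t=\max\{\nu_t,q\}$.

In block $i$, start a product at one. At each eligible time with $\nu_t<q$, multiply it by $q/\nu_t$ if $Z_t=1$, and by $(1-q)/(1-\nu_t)$ if $Z_t=0$. At all other times leave it unchanged. Stop when $n_i$ eligible times have been used, when the product exceeds $L_i$, or when the block ends.

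The product is a martingale, and its final value satisfies $\Lambda_i\le L_i/p_{\tau_i}$. Let $V_i$ be the event that $n_i$ eligible times were used.

**Lemma A.2.** For every valid procedure and every stream, with probability at least $1-\delta$,
$$\sum_i\frac{p_{\tau_i}}{L_i}\Lambda_i\mathbf 1_{V_i}<\infty .$$

*Proof.* Given the stream, draw independent bits with success probabilities $p_{\tau_i}\Lambda_i/L_i$. Let $H_t$ be the bit of the block containing $t$. The likelihood of the earlier bits is determined by the past. Hence, if bit $i$ equals one, Bayes' rule gives, at each eligible time used in block $i$,
$$\nu_t'=\frac{\mathbb E[Z_t\Lambda_i\mid\mathcal F_{t-1}]}{\mathbb E[\Lambda_i\mid\mathcal F_{t-1}]}=q_t\ge q .$$
If $V_i$ also occurs, the sum of $\nu'_t$ over $W_{\tau_i}$ is at least $qn_i>\alpha K_i$. Given a path on which the series diverges, this almost surely happens for some $i$. By Lemma 3.1, such paths have probability at most $\delta$. ∎

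## Appendix B Proofs

### B.1 Proof of Lemma 3.1

Generate the joint process in the order $X_1,H_1,Y_1,X_2,\dots$ from its regular conditional distributions. Realize each $H_t$ as a function of the preceding variables and an independent uniform variable $\xi_t$.

Fix $\xi=(\xi_t)$. By induction, $H_t$ is now a function of $(X_s,Y_s)_{s<t}$ and $X_t$. The resulting law of the observations is a stream $P_\xi$. Under $P_\xi$, the conditional law of $Y_t$ given $\mathcal F_{t-1}$ is the kernel from which $Y_t$ was drawn. The true miscoverage rate is therefore $\nu'_t$. Apply (1) to $P_\xi$ and integrate over $\xi$. ∎

### B.2 Proof of Theorem 3.1

Let $\rho(t)$ be the first base miss at or after $t$, with $\rho(t)=\infty$ if there is none. Let $G_1,G_2,\dots$ be IID, independent of the stream, with $\mathbb P(G_u\ge g)=(1-\alpha)^g$ for $g\ge0$. Define the warning
$$H_t=\mathbf 1\{\rho(t)<\infty,\ \rho(t)-t\le G_{\rho(t)}\}.$$

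Fix a pattern of $(H_1,\dots,H_t)$ that ends in one. Let $\sigma$ be the last base miss before $t$, with $\sigma=0$ if there is none. The pattern up to $\sigma$ depends only on the past and on $(G_u)_{u\le\sigma}$. On $(\sigma,t]$, a possible pattern consists of zeros followed by ones from some time $s$ on. Given the stream, this part has probability $(1-\alpha)^{\rho(t)-s}$ if $s=\sigma+1$, and $\alpha(1-\alpha)^{\rho(t)-s}$ otherwise.

The likelihood of the whole pattern is thus $(1-\alpha)^{\rho(t)-t}$ times an $\mathcal F_{t-1}$-measurable factor. By Bayes' rule, on $\{H_t=1\}$,
$$\mathbb P(\tilde Z_t=1\mid\mathcal F_{t-1},H_1,\dots,H_t)=\frac{\tilde\nu_t}{\sum_{g\ge0}(1-\alpha)^g\,\mathbb P(\rho(t)=t+g\mid\mathcal F_{t-1})}.$$
For $g\ge1$, monotonicity gives
$$\mathbb P(\rho(t)=t+g\mid\mathcal F_{t-1})=\mathbb E\big[\mathbf 1\{\rho(t)\ge t+g\}\,\tilde\nu_{t+g}\mid\mathcal F_{t-1}\big]\le\tilde\nu_t(1-\tilde\nu_t).$$
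In particular, $\tilde\nu_t>0$ almost surely on $\{H_t=1\}$. The ratio above is therefore at least
$$\frac{\alpha}{1-(1-\alpha)\tilde\nu_t}>\alpha .$$
It follows that $\nu_t'>\alpha$ whenever $H_t=1$ and $\mathcal C_t\subseteq\widetilde{\mathcal C}_t$.

If $t\in\mathcal E$ and $G_t\ge k_t-1$, the warning is on throughout $W_t$. The average of $\nu'_u$ over $W_t$ then exceeds $\alpha$. Given the stream, the events $\{G_t\ge k_t-1\}$ are independent and have probabilities $(1-\alpha)^{k_t-1}$. Lemma 3.1 now gives (2). The product in (2) vanishes whenever $\sum_{t\in\mathcal E}\kappa_t=\infty$, which gives the last claim. ∎

### B.3 Proof of Lemma 4.1

Write $V=\sum_{u\in I}\nu_u$. Since $\nu_u=0$ at abstentions, $V\le N$. Assume that $N\ge1$.

For $\theta\in\Theta$, the process
$$M_t=\prod_{u\le t}\frac{1-\theta Z_u}{1-\theta\nu_u}$$
is a positive martingale that decreases only at misses. By Ville's inequality and a union bound, outside an event of probability $\delta/3$ we have $M_t/M_{\sigma_j}\le1/(\delta_j\omega_\theta)$ for all $j$, all $\theta$ and all $t\ge\sigma_j$. For $I=(s,t]$ and $j=S_s$, we have $M_s\ge M_{\sigma_j}$. The inequality of arithmetic and geometric means gives
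$$\frac{(1-\theta)^S}{(1-\theta V/N)^N}\le\frac{M_t}{M_s}\le\frac1{\delta_j\omega_\theta}.$$
This is $V\le U_\theta$.

Next, apply Lemma 2.1 with $x=\delta_j$ for every $j$, at total cost $\delta/3$. The part of $I$ before its first miss lies in $(\sigma_j,\sigma_{j+1})$ and contains at most $N$ releases. By the same inequality of means, it contributes at most $\phi(N,\log(1/\delta_j))$ to $V$. The first miss contributes at most one.

If $U_*<\infty$, all remaining times in $I$ are guarded. Being guarded is predictable, and $\mathbb E[2^{-Z_u}\mid\mathcal F_{u-1}]\le e^{-\nu_u/2}$. Therefore
$$2^{-D_t}\exp\Big(\tfrac12\sum_{u\le t,\ u\text{ guarded}}\nu_u\Big)$$
is a supermartingale. Outside an event of probability $\delta/3$, the sum over guarded times is at most $2D_t+2\log(3/\delta)$ for all $t$. Hence $V\le U_*$. ∎

### B.4 Proof of Theorem 4.1

Work on the event of Lemma 4.1, and fix $\tau$. If $W_\tau$ contains no release, its sum is zero. Otherwise let $t$ be the last release in $W_\tau$. Window starts do not decrease, so $W_\tau\cap[1,t]\subseteq W_t$. With $U$ computed at time $t$,
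$$\sum_{u\in W_\tau}\nu_u\le\sum_{u\in W_t}\nu_u\le U+1\le\alpha k_t\le\alpha k_\tau .$$
∎

### B.5 Proof of Theorem 4.2

For independent $J_t\sim\mathrm{Bernoulli}(p_t)$, the expected number of pairs $s<t$ with $t-s\le\sqrt t$ and $J_s=J_t=1$ is $\sum_tO(t^{-11/10})<\infty$. Almost surely there are only finitely many such *close pairs*.

*Part 1.* Put $A_t=\sum_{s\le t}p_s$. If $A_t$ is bounded, there are finitely many misses. Then $U_{1/2}$ is bounded for any regular weights, and the claim follows from $k_t\to\infty$.

Otherwise, almost surely $S_t\le2A_t=O(t^{1/5})$ for all large $t$. Put
$$t(j)=\min\{t\ge1:2A_t\ge j\},\qquad b_j=\kappa_{t(j)} .$$
Since $\kappa_t$ decreases to zero,
$$\sum_{j\ge1}b_j=\sum_t(\kappa_t-\kappa_{t+1})\lfloor2A_t\rfloor\le2\sum_tp_t\kappa_t<\infty .$$
A summable positive sequence can be multiplied by a factor tending to infinity and remain summable. We can therefore choose regular weights with $\delta_j/b_j\to\infty$.

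At a large time $t$, the index $j=S_{t-k_t}$ satisfies $j\le2A_t$, so $\kappa_t\le b_j$. Together with $\kappa_t\to0$, this shows that $m_t:=\log(\delta_j/\kappa_t)\to\infty$. Consequently,
$$\phi\big(N,\log(1/\delta_j)\big)\le k_t\big(1-(1-\alpha)e^{m_t/k_t}\big)\le\alpha k_t-(1-\alpha)m_t .$$
Moreover, $D_t$ is bounded, because there are finitely many close pairs.

If $t$ is large and $k_t\le t^{1/3}$, all times in $W_t$ after its first miss are guarded. Hence $U_*+1\le\alpha k_t$. If $t$ is large and $k_t>t^{1/3}$, then $U_{1/2}+1=O(t^{1/5})\le\alpha k_t$. In both cases the set is released.

*Part 2.* The $\tilde Z_t$ are independent with means $p_t$, so $\sum_t\kappa_t\tilde Z_t=\infty$ almost surely. The terms with $k_t>t^{1/3}$ have a finite sum. Among the other base misses, all but finitely many are alone in their windows, since there are finitely many close pairs. If $\mathcal C_u\subseteq\widetilde{\mathcal C}_u$ for all large $u$, all but finitely many of them are exposed. Then $\sum_{t\in\mathcal E}\kappa_t=\infty$, which has probability at most $\delta$ by Theorem 3.1. ∎

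### B.6 Proof of Theorem 4.3

*Part 1.* Condition (4) implies $k_t\to\infty$. A miss of (3) is a strict record of the scores, and it remains a record after ties are broken at random. By the record theorem, Theorem 4.2(1) applies with $p_t=1/t$. Validity is Theorem 4.1.

*Part 2.* Take constant features and $y_1=0$. Given $y_1<\dots<y_i$, consider all histories with values in $\{y_1,\dots,y_i\}$ and all times $t\le4^i$. The procedure issues only finitely many bounded sets in these situations. Choose $y_{i+1}>y_i$ strictly above all of them.

Let the $Y_t$ be IID with $\mathbb P(Y_t=y_i)=2^{-i}$. Let $I_t$ be the largest index observed before time $t$, with $I_1=0$. Take the base sets
$$\widetilde{\mathcal C}_t=(-\infty,y_{I_t+1}).$$
Then $\tilde\nu_t=2^{-I_t}$ is non-increasing, and the base misses are the strict records.

We have $\mathbb P(t>4^{I_t})\le(1-t^{-1/2})^{t-1}$, which is summable. Almost surely, for all large $t$, we therefore have $t\le4^{I_t}$. By construction, every bounded $\mathcal C_t$ at such a time is contained in $\widetilde{\mathcal C}_t$.

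Let $T_n$ be the time of the $n$th strict record, and let $i_n\ge n$ be its index. The increments of $i_n$ are IID geometric with mean two, so $i_n\le3n$ eventually. Hence $T_n\le4^{i_{n-1}}\le64^n$ eventually. Since (4) fails and $\kappa_t$ is non-increasing, Cauchy condensation gives $\sum_n\kappa_{64^n}=\infty$. Thus
$$\sum_n\kappa_{T_n}=\infty\quad\text{almost surely}.$$

The terms with $k_{T_n}>n$ have a finite sum. Also $\mathbb P(T_n-T_{n-1}<n)\le n2^{-(n-1)}$, which is summable. So all but finitely many records with $k_{T_n}\le n$ are alone in their windows, and these windows start at or after $T_{n-1}$.

If the procedure issues only finitely many unbounded sets, all but finitely many of these records are exposed. Then $\sum_{t\in\mathcal E}\kappa_t=\infty$. By Theorem 3.1, this has probability at most $\delta$. ∎

### B.7 Proof of Theorem 4.4

*Part 1.* Assume $r^*<1$, and fix $r\in(r^*,1)$. Put $q=\alpha/r$, and choose $\gamma<1$ with $c\,r\,\mathrm{kl}_+(p,q)<\gamma$. Use Appendix A.3 with $n_i=\lfloor rK_i\rfloor+1$ and $L_i=L$.

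At an eligible time, the increment of the negative logarithm of the product has conditional mean at most $\mathrm{kl}_+(p,q)$. Its conditional second moment is at most $v=1+\log^2(1-q)$. Call block $i$ *typical* if the product never exceeds $L$ and
$$-\log\Lambda_i\le n_i\,\mathrm{kl}_+(p,q)+L\sqrt{n_i}.$$
By the inequalities of Ville and Chebyshev, a block is atypical with conditional probability at most $\eta=1/L+v/L^2$. By (F), the atypical blocks have upper share at most $\eta$.

Now consider the typical blocks with more than $rK_i$ eligible times. In them $V_i$ occurs, and $\Lambda_i\ge A_{\tau_i}^{-\gamma}$ for large $i$ by (5). By Lemma A.2, with probability at least $1-\delta$ these blocks satisfy
$$\sum p_{\tau_i}A_{\tau_i}^{-\gamma}<\infty .$$
Their total weight among the first $m$ blocks is then $O(K_mA_{\tau_m}^\gamma)=o(A_{\tau_m})$.

In every remaining block, at most a fraction $r$ of the times is eligible. So the upper share of eligible times is at most $r+\eta$, with probability at least $1-\delta$. Let $L\to\infty$ and $r\downarrow r^*$. The corresponding events are nested, which proves the claim.

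*Part 2.* Fix $r<r^*$. Call block $i$ *open* if, at each of its times $t$, the algorithm releases whenever $N\le rk_t$.

An open block contains at least $rK_i$ releases. This is clear if it has no abstention. Otherwise let $t$ be its last abstention, at which $N>rk_t$. At most $\tau_{i-1}-(t-k_t)$ of these $N$ releases precede the block, and all $\tau_i-t$ later steps of the block are releases. The block therefore has at least $N+K_i-k_t\ge rK_i$ releases.

It remains to show that open blocks have share one. If $c=0$, then $r<\alpha$. All late blocks are open, because $U\le N$ and $k_t\to\infty$.

If $c>0$, we may take $r\in(\alpha,r^*)$. Let $\varepsilon$ be given by Lemma A.1 with $z=p$. Lévy's theorem gives $S_t=O(A_t)$. Since the weights are regular, $\log(1/\delta_j)\le(1/c+\varepsilon)k_t$ for all large $t$.

Call block $i$ *calm* if all partial sums of $Z_u-\nu_u$ within it have absolute value at most $\varepsilon K_i/5$. By Kolmogorov's maximal inequality, it fails to be calm with conditional probability $O(1/K_i)$. By (F), calm blocks have share one. Since $a_i\le(1+o(1))a_{i-1}$, so do the blocks $i$ for which both $i-1$ and $i$ are calm.

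For $t$ in such a block, $W_t$ lies within these two blocks, and $K_{i-1}\le k_t\le K_i$. If $N\le rk_t$ and $i$ is large, then
$$S\le(p+\varepsilon/5)rk_t+3\varepsilon K_i/5\le(pr+\varepsilon)k_t .$$
By Lemma A.1 the block is open. Let $r\uparrow r^*$. ∎

### B.8 Proof of Theorem 4.5

*Part 1.* Choose $p'\in(p,z)$ with $c\,\mathrm{kl}(z,p')>1$. The martingale Chernoff bound gives
$$\mathbb P\Big(\max_{u\in W_t}\nu_u\le p',\ \sum_{u\in W_t}Z_u\ge zk_t\Big)\le e^{-k_t\,\mathrm{kl}(z,p')},$$
which is summable in $t$. Almost surely, $S\le zk_t$ for all large $t$. Regularity and $j\le t$ give $\log(1/\delta_j)\le(1/c+o(1))k_t$. Since $c\,\mathrm{kl}(z,\alpha)>1$, Lemma A.1 with $r=1$ shows that all late sets are released.

*Part 2.* Choose $q\in(\alpha,1)$ with $c\,\mathrm{kl}(z,q)<1$. Use Appendix A.3 with $p_t=p$, $n_i=K_i$ and $L_i=\exp(K_i^{2/3})$. Let $V_i'$ be the event that the product never exceeds $L_i$ in block $i$. If all times in the block are eligible, then $V_i'$ implies $V_i$. By Lemma A.2, it suffices to show that
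$$\sum_i\frac p{L_i}\Lambda_i\mathbf 1_{V_i'}=\infty\quad\text{almost surely}. \tag{6}$$

Condition on the past before block $i$. Let $Q$ be the law obtained by raising the miss probability at each eligible time to $z_t=\max\{\nu_t,z\}$. Let $\Lambda_i^Q$ be its likelihood ratio over the block. Then
$$\mathbb E[\Lambda_i\mathbf 1_{V_i'}\mid\mathcal F_{\tau_{i-1}}]=\mathbb E_Q\big[(\Lambda_i/\Lambda_i^Q)\mathbf 1_{V_i'}\big].$$
On $V_i'$, the value $\Lambda_i$ equals the unstopped product over the block.

Under $Q$, the logarithm of the unstopped product has increments with conditional mean
$$\mathrm{kl}(z_t,\nu_t)-\mathrm{kl}(z_t,q_t)\le0 .$$
Indeed, if $\nu_t\le z$, then $\mathrm{kl}(z,\nu_t)\le\mathrm{kl}(z,p)=\mathrm{kl}(z,\alpha)\le\mathrm{kl}(z,q)$. If $\nu_t>z$, the first term is zero.

The logarithm of the ratio of the $Q$-likelihood to the unstopped product has increments with conditional mean $\mathrm{kl}(z_t,q_t)\le\mathrm{kl}(z,q)$. All these increments are uniformly bounded, since $\nu_t\ge p$ at eligible times.

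Let $C$ be a large constant and put $x_i=C\sqrt{K_i}$. For this step we may enlarge $L_i$ to $\exp(K_i^{2/3}+x_i)$, since Lemma A.2 allows any thresholds. By Kolmogorov's inequality, with $Q$-probability at least $1/2$, the event $V_i'$ occurs and
$$\Lambda_i/\Lambda_i^Q\ge\exp\{-K_i\,\mathrm{kl}(z,q)-x_i\}.$$
The $i$th term of (6) therefore has conditional mean at least $\tau_i^{-\gamma}$ for some $\gamma<1$ and all large $i$. Since $\tau_i=O(i\log i)$, these means have an infinite sum. The terms lie in $[0,1]$, so Lévy's theorem gives (6). ∎

### B.9 Proof of Proposition 4.1

*Part 1.* As in the proof of Theorem 4.1, a violation of the window constraint requires a release time $t$ with
$$\sum_{u\in W_t\setminus\{t\}}\nu_u>\alpha k-1 .$$
These $k-1$ steps contain no miss, so they lie in $(\sigma_j,\sigma_{j+1})$ for some $j<n$. By the inequality of means, their product of $1-\nu_u$ is smaller than
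$$\Big(\frac{(1-\alpha)k}{k-1}\Big)^{k-1}\le e(1-\alpha)^{k-1}.$$
By Lemma 2.1 and a union bound, a violation has probability at most $ne(1-\alpha)^{k-1}\le\delta$.

*Part 2.* On $\{|\mathcal E|\ge Mn_*\}$, the product in (2) is at most $e^{-M\delta}$. This event therefore has probability at most $\delta/(1-e^{-M\delta})\le\delta+1/M$. ∎
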